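# The Square-Root Rule: A Sharp Threshold for Partial Identification with Strong but Mostly Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that at least $b$ of $d$ candidate instruments are valid for a causal effect with $p$ parameters. Without a majority of valid instruments, the data may determine only a list of rival effects. We locate the point at which this list is guaranteed to be short: $b=\sqrt{pd}$. Above it, the classical Johnson bound leaves $O(d/b)$ effects. We prove that just below it there can be $e^{\Omega(d)}$ effects, for every fixed ratio $p/d$, even though any $p$ instruments have full rank. Strong instruments do not move the threshold. When $b\le d/4$, we construct models just below it with $e^{\Omega(\sqrt d)}$ well-separated effects, in which every $b$ instruments have a condition number polylogarithmic in $d$. An analyst who knew the valid instruments could estimate the effect from nearly linearly many samples. One who does not know them cannot produce a list of polynomial length at any sample size. Both results rest on a real subspace that has exponentially many Boolean vectors of nearly minimum weight, and in which independent vectors have nearly twice that joint support, robustly.

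## 1 INTRODUCTION

An instrumental variable (IV) is associated with a treatment, shares no hidden cause with the outcome, and influences the outcome only through the treatment. The last two requirements cannot be checked for an individual candidate. Analysts therefore collect many candidates and assume that some number of them are valid.

For a scalar treatment, a valid majority identifies the effect (Kang et al., 2016). With $p$ causal parameters and $d$ candidates in general position, the corresponding rule asks for $b>(d+p-1)/2$ valid instruments (see Mei et al., 2026). Penn et al. (2025) propose to work below this level. Their method, `budgetIV`, takes a budget $b$ and returns every effect compatible with it.

Such a method is most useful when it returns a few explanations that an expert can examine. What takes the place of the majority rule when a short list is acceptable? Penn et al. bound the length of the list by

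$$\binom{d}{p-1}\Big\lfloor \frac{d-p+1}{b-p+1}\Big\rfloor,$$

written here with $b$ counting valid instruments. For $d=100$, $p=4$ and $b=30$, this is $485{,}100$. In general position, the counting argument of Johnson (1962) gives $5$.

Johnson's argument stops at $b\approx\sqrt{pd}$, while the list remains finite down to $b=p$. One might hope that it remains short in between. It does for generic first stages (Brakensiek et al., 2023), and the large lists known from coding theory rely on arithmetic in finite fields, which real covariances do not obey.

We show that $\sqrt{pd}$ is nevertheless the threshold, with leading constant one. Below it the identified set can be exponentially large (Theorem 1). With mostly invalid instruments, it can contain $e^{\Omega(\sqrt d)}$ well-separated points even when every admissible set of valid instruments is strong (Theorem 2). The same threshold then governs confidence sets (Theorem 4).

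Section 2 defines the problem and states the main theorems. Section 3 explains the construction, and Section 4 treats sampling error. Sections 5 and 6 cover earlier work and limitations. All proofs are in the appendix.

## 2 PROBLEM SETUP

We use the structural model of Penn et al. (2025). The candidates are $Z\in\mathbb R^d$, the treatment is $X$, and the outcome is

$$Y:=\theta^*\cdot\Phi(X)+g_y(Z,\epsilon_y),$$

where $\Phi$ is known and $\theta^*\in\mathbb R^p$. Write

$$B:=\operatorname{Cov}(Z,\Phi(X))\in\mathbb R^{d\times p},\qquad y:=\operatorname{Cov}(Z,Y)\in\mathbb R^d .$$

Then $y-B\theta^*=\operatorname{Cov}(Z,g_y)$. Candidate $i$ is *valid* if the $i$th entry of this vector is zero. Given at least $b$ valid candidates, the sharp identified set is

$$\mathcal T_b(B,y):=\{\theta\in\mathbb R^p:\ y-B\theta\text{ has at least } b\text{ zero entries}\}.$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\sigma_{\min}$ is the smallest singular value, and $B_S$ consists of the rows indexed by $S$.

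### 2.1 Two Relevance Conditions

The identified set may be infinite if some $b$ instruments fail the rank condition. We consider a qualitative and a quantitative way to exclude this.

- **(R1)** *General position:* every $p$ rows of $B$ are linearly independent.
- **(R2)** *$(m,\kappa)$-strength:* $\|B\|\le1$, and $\sigma_{\min}(B_S)\ge\kappa$ whenever $|S|\ge m$.

Under (R1), any $p$ instruments known to be valid identify $\theta^*$. Under (R2), any $m$ of them do so with condition number at most $1/\kappa$.

### 2.2 The Square-Root Rule

For $p\le b\le d$, let $t(d,p,b)$ be the maximum of $|\mathcal T_b(B,y)|$ over all $y$ and all $B$ satisfying (R1). Each point is determined by $p$ of its equations, so $t(d,p,b)\le\binom dp\le \exp(p\log(ed/p))$.

**Theorem 1 (Square-root rule).**

(a) If $b^2>d(p-1)$, then $t(d,p,b)\le bd/(b^2-d(p-1))$. In particular, $b\ge(1+\varepsilon)\sqrt{pd}$ implies $t(d,p,b)\le(1+1/\varepsilon)\,d/b$.

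(b) For every $\varepsilon\in(0,1)$ there is $c>0$ such that $p\le b\le(1-\varepsilon)\sqrt{pd}$ implies

$$t(d,p,b)\ \ge\ \Big\lfloor \exp\Big(\frac{c\,p}{\log(2d/p)}\Big)\Big\rfloor .$$

The examples can be taken rational.

Part (a) is the Johnson bound. The contribution is part (b).

**Corollary 1.1 (Bounded or exponential).** Fix $0<r<\alpha<1$. As $d\to\infty$, the quantity $t(d,\lfloor rd\rfloor,\lceil\alpha d\rceil)$ stays bounded if $\alpha>\sqrt r$, and is $e^{\Theta(d)}$ if $\alpha<\sqrt r$.

Below the threshold, any algorithm that lists the solutions therefore needs exponential time in the worst case.

Condition (R1) permits nearly singular first stages, and Theorem 1 does not prevent the rival effects from being almost equal. The next theorem shows that neither feature is responsible for the threshold.

**Theorem 2 (Strong instruments).** Fix $0<\alpha\le1/4$ and $\alpha^2<r<\mu<\alpha$. Put $p=\lfloor rd\rfloor$, $m=\lceil\mu d\rceil$ and $b=\lceil\alpha d\rceil$. There is $c>0$ such that, for all large $d$, some pair $(B,y)$ with $\|y\|\le1$ has both of the following properties.

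1. $B$ is in general position and is $(m,(\log d)^{-12})$-strong.
2. $\mathcal T_b(B,y)$ contains at least $e^{c\sqrt d}$ points of the unit ball, at pairwise distance at least $1$.

Both $r$ and $\mu$ may be arbitrarily close to $\alpha^2$.

Budget constraints also allow a tolerance $\tau>0$, under which $b$ residuals need only be at most $\tau$ in absolute value. The points of Theorem 2 then remain feasible for every $(B',y')$ with $\|B'-B\|+\|y'-y\|\le\tau$. So with any positive tolerance, the ambiguity occurs on an open set of covariances.

## 3 THE CONSTRUCTION

Both lower bounds start from the same object. Given an $N\times k$ matrix $U$, call a set $I$ of $k$ rows a *$\sigma$-basis* if $\sigma_{\min}(U_I)\ge\sigma$.

**Theorem 3 (Many Boolean vectors, robust non-overlap).** For every $\varepsilon\in(0,1/4]$ there is $c>0$ such that, for all large $N$, there are an integer $w\in[cN,N]$ and a rational subspace $\mathcal C\subseteq\mathbb R^N$ with the following properties.

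1. $\mathcal C$ contains a set $\mathcal U\subseteq\{0,1\}^N$ of at least $e^{cN}$ vectors, each with exactly $w$ ones.
2. Let $k\in\{1,2\}$. Every $N\times k$ matrix $U$ with columns in $\mathcal C$ and $\sigma_{\min}(U)\ge1$ has at least $(1-\varepsilon)w$ disjoint $\sigma$-bases, where $\sigma=c/(\sqrt N\log N)$.

Thus the vectors of $\mathcal U$ are almost the sparsest in $\mathcal C$, and every plane in $\mathcal C$ occupies almost twice as many coordinates. We turn this into an IV model in three steps.

**Drawing the instruments.** Each instrument is a random integer linear form $\xi$ on $\mathcal C$, tuned to vanish on a given $u\in\mathcal U$ with probability about $\alpha$. It then vanishes on a given plane with probability at most about $\alpha^2$. The factor two in the supports has become a square in the probabilities, which is the source of the threshold.

**Choosing the parameter space.** Causal effects lie in an affine space, and no direction in that space may be invisible to many instruments. For Theorem 1 we cut $\mathcal C$ with a generic affine hyperplane. It meets every line $\mathbb Ru$ and is parallel to none of the finitely many exceptional lines.

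A generic cut gives no control on conditioning. For Theorem 2 we replace $u$ by $uu^\top$ and use quadratic instruments that contain the factor $\xi\cdot u$. Directions far from rank one behave like planes. Directions close to rank one are detected through the identity $u_j^2=u_j$.

**Adding exposures.** Finally we append generic columns to the first stage until it has $p$ of them. This gives (R1) and preserves strength.

## 4 INFERENCE

Assume $\|\theta^*\|\le1$, and suppose that estimates $(\hat B,\hat y)$ satisfy

$$\|\hat B-B\|+\|\hat y-y\|\le\eta \tag{1}$$

with probability at least $1-\delta$. Error in the first stage is allowed. As in the union method of Kang et al. (2022), define

$$\hat{\mathcal T}:=\Big\{\theta:\ \|\theta\|\le1,\ \min_{|S|=b}\|(\hat y-\hat B\theta)_S\|\le\eta\Big\}.$$

**Theorem 4 (The threshold for confidence sets).**

(a) On the event (1), $\theta^*\in\hat{\mathcal T}$. If $B$ is $(m,\kappa)$-strong and $b^2>dm$, then on the same event $\hat{\mathcal T}$ is covered by at most $bd/(b^2-dm)$ balls of radius $4\eta/\kappa$.

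(b) In the setting of Theorem 2 there is a family of linear Gaussian models, with the first stage given there and at least $b$ valid instruments, such that the following holds at every sample size. Any procedure that returns $J$ balls of radius less than $1/2$ covers $\theta^*$ with probability at most $Je^{-c\sqrt d}$ in one of these models.

In the models of part (b), sample covariances from $n\ge d$ observations satisfy (1) with $\eta=O(\sqrt{d/n})$ for fixed $\delta$. An analyst who knows a valid set $S$ of size $b$ can use it in place of the minimum and obtain error at most $2\eta/\kappa$. Hence $O(d\log^{24}d)$ observations give any fixed accuracy. The failure in (b) comes entirely from not knowing which instruments are valid.

## 5 RELATED WORK

Work on invalid IVs with several treatments has concentrated on point identification (Liang et al., 2022; Mei et al., 2026). Penn et al. (2025) pose the counting problem studied here and describe their bound as tight. Theorem 1(a) shows that, under (R1), it can be far from tight. Lists of sparse representations were considered by Abo Khamis et al. (2014). The argument for Theorem 4(a) is the usual one in list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020).

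In coding theory, (R1) says that the columns of $B$ span a maximum distance separable (MDS) code, and $\mathcal T_b$ is a list of nearby codewords. Large lists near the Johnson radius are known over finite fields of small characteristic (Guruswami and Shparlinski, 2003; Ben-Sasson et al., 2010). Alrabiah et al. (2026) obtain superpolynomial lists for Reed–Solomon codes of fixed characteristic at certain constant rates. In the other direction, generic codes (Brakensiek et al., 2023) and Reed–Solomon codes over prime fields (Brakensiek et al., 2026) can be list decoded up to capacity. Corollary 1.1 gives exponential lists just past the Johnson radius for MDS codes over $\mathbb Q$ of every rate. Reduction gives the same over all sufficiently large prime fields. The conditioning in Theorem 2 has no finite-field counterpart.

The closest antecedent of Theorem 3 is due to Bhattiprolu et al. (2024). They show that the kernel of a dense random sign matrix has $\exp(N^{\Omega(1)})$ Boolean vectors of nearly minimum weight, while its planes have nearly twice that support. We take this pair of properties from them. Theorem 3 makes the exponent linear and replaces exact supports by singular values. Our two main theorems need these two improvements, respectively.

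Finding many short vectors in one coset by pigeonhole goes back at least to Dumer et al. (2003). Passing to tensor squares, and separating rank one from higher rank, follows Austrin and Khot (2014) and Bhattiprolu et al. (2024). Lemma 3 uses the Fourier method of Halász (1977).

## 6 DISCUSSION

The majority rule guarantees a unique causal effect, and the square-root rule guarantees a short list. Neither can be relaxed in the worst case, and for $b\le d/4$ requiring strong instruments does not relax the square-root rule. A particular data set below the threshold may still have a small identified set.

Several questions remain. With strong instruments, we have not determined where the maximum list size lies between $e^{c\sqrt d}$ and $2^d$. We do not know whether Theorem 2 holds for all $\alpha$, or with a constant condition number. The exponent $12$ and the constants are not optimized. Above the threshold we bound the size of the list, but not the time needed to find it.

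## References

- Abo Khamis, M., Gilbert, A., Ngo, H. and Rudra, A. (2014). Sparse approximation, list decoding, and uncertainty principles. arXiv:1404.5190.
- Alrabiah, O., Goyal, R. and Guruswami, V. (2026). Combinatorial limitations of list-decoding Reed–Solomon codes. arXiv:2611.07607.
- Austrin, P. and Khot, S. (2014). A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inf. Theory*.
- Ben-Sasson, E., Kopparty, S. and Radhakrishnan, J. (2010). Subspace polynomials and limits to list decoding of Reed–Solomon codes. *IEEE Trans. Inf. Theory*.
- Berinde, R., Gilbert, A., Indyk, P., Karloff, H. and Strauss, M. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*.
- Bhattiprolu, V., Guruswami, V., Lee, E. and Ren, X. (2024). Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.
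- Brakensiek, J., Chen, Y., Putterman, A., Zhang, Z. and Zheng, K. (2026). Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.
- Brakensiek, J., Gopi, S. and Makam, V. (2023). Generic Reed–Solomon codes achieve list-decoding capacity. *STOC*.
- Dumer, I., Micciancio, D. and Sudan, M. (2003). Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory*.
- Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.
- Guruswami, V. and Shparlinski, I. (2003). Unconditional proof of tightness of Johnson bound. *SODA*.
- Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*
- Johnson, S. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inf. Theory*.
- Kang, H., Lee, Y., Cai, T. and Small, D. (2022). Two robust tools for inference about causal effects with invalid instruments. *Biometrics*.
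- Kang, H., Zhang, A., Cai, T. and Small, D. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*.
- Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. *NeurIPS*.
- Liang, X., Sanderson, E. and Windmeijer, F. (2022). Selecting valid instrumental variables in linear models with multiple exposure variables. Preprint.
- Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.
- Penn, J., Bravo-Hermsdorff, G., Gunderson, L., Silva, R. and Watson, D. (2025). BudgetIV: optimal partial identification of causal effects with mostly invalid instruments. *AISTATS*. arXiv:2411.06913.
- Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.
- Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*.
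- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A PROOFS

### A.1 Tools

The letters $c,C$ denote positive constants that may change from line to line and depend only on the fixed parameters. We use four published facts, in which $C_0$ is an absolute constant.

**(F1)** For $1\le s\le N/2$ there is a $0/1$ matrix with $N$ columns, at most $C_0s\log(eN/s)$ rows and at most $C_0\log(eN/s)$ ones per column, whose kernel vectors satisfy $\|v_T\|_1\le\|v\|_1/2$ for all $|T|\le s$. (Berinde et al., 2008; Foucart and Rauhut, 2013, Ch. 13.)

**(F2)** For $1\le R\le N$ there is an $R\times N$ sign matrix whose kernel vectors satisfy $\|v\|\le C_0\sqrt{\log(eN/R)/R}\,\|v\|_1$. (Kashin, Garnaev and Gluskin; see Foucart and Rauhut, 2013, Chs. 9–10.)

**(F3)** For $d$ independent samples from one distribution and a class of sets of VC dimension $D\ge1$, the largest difference between frequency and probability has expectation at most $C_0\sqrt{D/d}$. (Vershynin, 2018, §8.3.)

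**(F4)** Independent random vectors $x_i\in\mathbb R^D$ satisfy Rudelson's inequality (see Tropp, 2016):

$$\mathbb E\Big\|\sum_i x_ix_i^\top\Big\|\le C_0\Big(\Big\|\sum_i\mathbb E x_ix_i^\top\Big\|+\log(2D)\,\mathbb E\max_i\|x_i\|^2\Big).$$

We also use the elementary count

$$\#\{z\in\mathbb Z^n:\|z\|_1\le R\}\le 2^n\binom{\lfloor R\rfloor+n}{n}\le\big(2e(1+R/n)\big)^n. \tag{2}$$

**Lemma 1 (Johnson).** Suppose that $t$ subsets of $[d]$ have size $b$ and pairwise intersections of size at most $a$, where $b^2>da$. Then $t\le bd/(b^2-da)$.

*Proof.* Let $n_i$ count the sets containing $i$. Then $(tb)^2/d\le\sum_i n_i^2\le tb+t^2a$. ∎

Let $\mathrm{Sk}(\lambda)$ be the law of the difference of two independent Poisson variables of mean $\lambda/2$. Its characteristic function is $e^{-\lambda(1-\cos x)}$, its variance is $\lambda$, and its fourth moment is $\lambda+3\lambda^2$. Parameters add under convolution. The mass of $\mathrm{Sk}(s)$ at zero is

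$$q(s):=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-s(1-\cos x)}\,dx=e^{-s}I_0(s),\qquad I_0(s)=\sum_{j\ge0}\frac{(s/2)^{2j}}{(j!)^2}.$$

The function $q$ is continuous and decreases strictly from $1$ to $0$.

**Lemma 2 (The atom at zero).**

1. $q(s)\le s^{-1/2}$.
2. $q((1-\varepsilon)s)\le(1-\varepsilon)^{-C}q(s)$ for all $s>0$ and $\varepsilon\in(0,1)$, with $C$ absolute.
3. $q(2.8)>1/4$, and $e^{-s}\le q(s)^2$ for all $s\ge2.8$.

*Proof.* On $[-\pi,\pi]$ we have $2x^2/\pi^2\le1-\cos x\le x^2/2$. This gives part 1 and shows that $q(s)\asymp(1+s)^{-1/2}$. Since $xe^{-x}\le e^{-x/2}$, it follows that $-sq'(s)\le q(s/2)\le Cq(s)$. Integrating gives part 2.

The first four terms of the series give $I_0(2.8)>4.12>e^{2.8}/4>e^{1.4}$. The function $\log I_0$ is convex and vanishes at zero, so $s^{-1}\log I_0(s)$ is nondecreasing. Hence $I_0(s)\ge e^{s/2}$ for $s\ge2.8$, which proves part 3. ∎

**Lemma 3 (Small balls).** There is a function $\omega$, with $\omega(x)\to\omega(0)=1$ as $x\downarrow0$, for which the following holds. Let $k\in\{1,2\}$, let $U\in\mathbb R^{N\times k}$ have $M\ge1$ disjoint $\sigma$-bases, and let $\xi$ have independent $\mathrm{Sk}(\lambda)$ entries. Then

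$$P(\|U^\top\xi\|\le x\sigma)\le\omega(x)\,q(\lambda M)^k.$$

*Proof.* Rescale so that $\sigma=1$. Let $z\sim\mathcal N(0,T^2I_k)$. Then

$$P(\|U^\top\xi\|\le x)\le e^{T^2x^2/2}\,\mathbb E e^{-T^2\|U^\top\xi\|^2/2}=e^{T^2x^2/2}\,\mathbb E_z\prod_{j}e^{-\lambda(1-\cos(Uz)_j)}.$$

Discard the factors outside the bases and apply Hölder's inequality with $M$ equal exponents. The last expectation is at most the maximum, over the bases $I$, of

$$\mathbb E_z\prod_{j\in I}e^{-\lambda M(1-\cos(Uz)_j)}.$$

The vector $U_Iz$ is distributed as $\mathcal N(0,T^2I_k)$ plus an independent vector. Modulo $2\pi$, its density is therefore at most $(\vartheta(T)/2\pi)^k$, where $\vartheta(T)=\sum_{n\in\mathbb Z}e^{-n^2T^2/2}$. So the last display is at most $\vartheta(T)^kq(\lambda M)^k$. Take $\omega(x)=\inf_{T>0}e^{T^2x^2/2}\vartheta(T)^2$. ∎

**Lemma 4 (Pairing).** Let vectors $a_j\in\mathbb R^2$ satisfy $\sum_j\|a_j\|\le4w$. Suppose that at least $2M$ of them have norm at least $\sigma$, and that for each unit vector $z$ at least $M$ satisfy $|a_j\cdot z|\ge\sigma$. Then for every $\delta>0$ they contain at least $M-\delta w$ disjoint $\sigma'$-bases, where $\sigma'>0$ depends only on $\sigma$ and $\delta$.

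*Proof.* Put $K=\max(\sigma,4/\delta)$, $M'=M-\lfloor\delta w\rfloor$ and $\varphi=\arcsin(\sigma/K)$. We may assume $M'\ge1$. Keep only the vectors with norm in $[\sigma,K]$. At most $\lfloor\delta w\rfloor$ vectors are longer than $K$, so at least $2M'$ remain. For every line through the origin, at least $M'$ of them make an angle at least $\varphi$ with it.

View their directions on the circle $\mathbb R/\pi\mathbb Z$. If some arc of length $\varphi$ contains $M'$ of them, pair these with $M'$ vectors at angle at least $\varphi$ from its midpoint. Otherwise, list any $2M'$ vectors in cyclic order and pair the $i$th with the $(i+M')$th. Both arcs between such a pair contain at least $M'$ vectors, so both are longer than $\varphi$.

In either case every pair spans an angle at least $\varphi/2$. Its smallest singular value is then at least $\sigma^2\sin(\varphi/2)/(2K)$. ∎

**Lemma 5 (Adding exposures).** Let $A\in\mathbb R^{d\times D}$ with $D\le p$, and suppose that every $p$ rows of $A$ have rank $D$.

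1. $[A\mid G]$ satisfies (R1) for all $G\in\mathbb R^{d\times(p-D)}$ outside a proper algebraic set.
2. Suppose also that $\|A\|\le1/2$, that $\sigma_{\min}(A_S)\ge\kappa$ for $|S|\ge p$, and that $p+\zeta d\le m\le d$ for a fixed $\zeta>0$. For large $d$, some $[A\mid G]$ satisfies (R1) and is $(m,c\kappa)$-strong, where $c$ depends only on $\zeta$.

*Proof.* For $|S|=p$, the columns of $A_S$ extend to a basis of $\mathbb R^p$. Thus $\det[A_S\mid G_S]$ is a nonzero polynomial in $G$, which proves part 1.

For part 2, give $G$ independent $\mathcal N(0,1/(36d))$ entries. Then (R1) holds almost surely, and $\|G\|\le1/2$ with probability $1-o(1)$. For $|S|=m$, let $\Pi_S$ project $\mathbb R^S$ onto the orthogonal complement of the columns of $A_S$. Its rank is $m-D\ge\zeta d$. For a fixed unit vector $z$, bounding the Gaussian density gives

$$P(\|\Pi_SG_Sz\|\le2t)\le(Ct)^{m-D}.$$

Take a union bound over all $S$ and a $t$-net of at most $(3/t)^{p-D}$ unit vectors. The total is at most $(6Ct^\zeta)^d$, which is $o(1)$ for a small constant $t$. We may therefore assume that $\|\Pi_SG_Sz\|\ge t\|z\|$ for all $S$ and $z$.

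Let $R=\|A_Sx+G_Sz\|$. Then $\|z\|\le R/t$ and $\kappa\|x\|\le R+\|z\|\le2R/t$. Hence $\|(x,z)\|\le3R/(\kappa t)$. ∎

### A.2 Proof of Theorem 1

By (R1), two distinct points of $\mathcal T_b$ share at most $p-1$ valid instruments. Part (a) follows from Lemma 1.

**Parameters.** For part (b), choose $\Lambda$ with $q(\Lambda)=(1-\varepsilon/2)\sqrt{p/d}$. By Lemma 2 there is $\varepsilon'\in(0,1/4]$, depending only on $\varepsilon$, such that

$$q((1-\varepsilon')\Lambda)^2\le\rho:=(1-\varepsilon/2)\,p/d .$$

Let $N=\lfloor\eta p/\log(2d/p)\rfloor$ for a small constant $\eta=\eta(\varepsilon)$. When $N$ is below a constant depending on $\varepsilon$, a small enough $c$ reduces the claim to $t\ge1$, which holds with $y=0$. So we may assume that $N$, and hence $p$, is large.

Take $\mathcal C,\mathcal U,w$ from Theorem 3 with parameter $\varepsilon'$. Let $\Xi$ be a $d\times N$ matrix with independent $\mathrm{Sk}(\Lambda/w)$ entries.

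**Many vectors have many zeros.** For $u\in\mathcal U$, the number of zero entries of $\Xi u$ is binomial with mean $(1-\varepsilon/2)\sqrt{pd}$. It is at least $b$ with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$ this happens for at least half of $\mathcal U$. Call that subset $\mathcal U'$.

**No plane has many zeros.** By Lemma 3 with $x=0$, a row annihilates a given plane in $\mathcal C$ with probability at most $\rho$.

Suppose that the common kernel in $\mathcal C$ of some $p$ rows has dimension at least two. This kernel is determined by a set $I$ of at most $N$ rows, and at least $p-N\ge(1-\varepsilon/4)p$ other rows annihilate it. Given the rows in $I$, the number of such other rows is dominated by a binomial variable of mean $\rho d=(1-\varepsilon/2)p$. By Chernoff's inequality and a union bound over $I$, the event has probability at most

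$$(ed/N)^N e^{-c\varepsilon^2p}\le\exp\big(C\eta\log(1/\eta)\,p-c\varepsilon^2p\big),$$

with absolute constants. This is below $1/2$ when $\eta$ is small and $p$ is large. Fix a matrix $\Xi$ for which this event fails and $|\mathcal U'|\ge|\mathcal U|/2$.

**The affine cut.** For every $p$-set $S$, the space $\mathcal C\cap\ker\Xi_S$ is zero or a line. Choose a rational linear functional $f$ on $\mathcal C$ that annihilates none of these finitely many lines and no $u\in\mathcal U'$. Let $A$ be the restriction of $\Xi$ to $\ker f$, written in a rational basis. Every $p$ rows of $A$ have full column rank. By Lemma 5, some rational $B=[A\mid G]$ satisfies (R1).

Choose a rational $v_*\in\mathcal C$ with $f(v_*)=1$, and set

$$y=\Xi v_*,\qquad\theta_u=\big(v_*-u/f(u),\,0\big).$$

Then $y-B\theta_u=\Xi u/f(u)$, so $\theta_u\in\mathcal T_b(B,y)$ for every $u\in\mathcal U'$. Distinct nonzero Boolean vectors are not proportional, so these points are distinct. There are at least $e^{cN}/2$ of them. ∎

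### A.3 Proof of Theorem 2

By Lemma 2, we can fix $\Lambda>2.8$ with $\alpha<q(\Lambda)<\sqrt r$. Then fix $\varepsilon\le1/4$ so small that

$$\Lambda':=(1-\varepsilon)\Lambda\ge2.8,\qquad\rho:=q(\Lambda')^2<r.$$

Lemma 2 gives $e^{-\Lambda'}\le\rho$. This is the only use of $\alpha\le1/4$.

Let $N=\lfloor\eta\sqrt d\rfloor$, where the constant $\eta$ is chosen below. Put $L=\log N$. Take $\mathcal C,\mathcal U,w,\sigma$ from Theorem 3, and put $\lambda=\Lambda/w=O(1/N)$.

**The parameter space.** Equip symmetric $N\times N$ matrices with the Frobenius norm, and define

$$\mathcal V=\{W=W^\top:\ \text{all columns lie in }\mathcal C,\ \ W_{jj}=(W\mathbf 1)_j/w\ \text{for all }j\},$$

$$\mathcal V_0=\{W\in\mathcal V:\mathbf 1^\top W\mathbf 1=0\}.$$

For $u\in\mathcal U$, the matrix $W_u=uu^\top/w$ lies in $\mathcal V$, has norm one, and satisfies $\mathbf 1^\top W_u\mathbf 1=w$. Distinct $u,u'\in\mathcal U$ have joint support at least $2(1-\varepsilon)w$, so $u\cdot u'\le2\varepsilon w$. Therefore

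$$\|W_u-W_{u'}\|_F^2\ge2-8\varepsilon^2\ge1. \tag{3}$$

**One instrument.** Let $\xi$ have independent $\mathrm{Sk}(\lambda)$ entries, and let $g\sim\mathcal N(0,I_N/w)$ be independent of it. Define

$$F(W)=w\,\xi^\top W(\xi+g)=\underbrace{w\sum_jW_{jj}\xi_j^2}_{F_1(W)}+\underbrace{w\sum_{j\ne l}W_{jl}\xi_j\xi_l}_{F_2(W)}+\underbrace{w\,\xi^\top Wg}_{F_3(W)}.$$

Since $F(W_u)$ has the factor $\xi\cdot u$,

$$P(F(W_u)=0)\ge q(\Lambda)>\alpha. \tag{4}$$

For every symmetric matrix $E$,

$$\mathbb EF_2(E)^2\le2\Lambda^2\|E\|_F^2,\qquad\mathbb EF_3(E)^2=\Lambda\|E\|_F^2. \tag{5}$$

For $W\in\mathcal V$, we use the constraint on the diagonal and $\operatorname{Var}(\xi_j^2)\le3\lambda$ to get

$$\mathbb EF_1(W)^2\le w^2(\lambda^2N+3\lambda)\sum_jW_{jj}^2\le C\|W\mathbf 1\|^2/N. \tag{6}$$

In particular, $\mathbb EF(W)^2\le C\|W\|_F^2$ on $\mathcal V$.

We claim that, uniformly over $W\in\mathcal V_0$ with $\|W\|_F=1$,

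$$P(|F(W)|\le L^{-8})\le\rho+o(1). \tag{7}$$

Let $\Delta$ be the Frobenius distance from $W$ to the matrices of rank at most one.

**Case 1: $\Delta\ge L^{-5}$.** For any nonzero matrix $H$ and a standard Gaussian vector $z$,

$$P(\|Hz\|\le t\|H\|_F)\le e^{1/2}\,\mathbb E\exp\Big(-\frac{\|Hz\|^2}{2t^2\|H\|_F^2}\Big)\le e^{1/2}(1+t^{-2})^{-1/2}\le2t. \tag{8}$$

Introduce independent standard Gaussian vectors $z_1,z_2$, and put $U=[Wz_1\mid Wz_2]$. Its columns lie in $\mathcal C$. If $\Pi$ projects onto the orthogonal complement of one vector, then $\|\Pi W\|_F\ge\Delta$. Apply (8) to the distance of each column of $U$ from the span of the other. With probability $1-o(1)$,

$$\sigma_{\min}(U)\ge\Delta L^{-1/4}/\sqrt2.$$

Given $\xi$, the vector $U^\top\xi$ has law $\mathcal N(0,\|W\xi\|^2I_2)$. So $\|U^\top\xi\|\le L^{1/4}\|W\xi\|$ with probability $1-o(1)$.

If both bounds hold and $\sqrt N\|W\xi\|\le\Delta L^{-2}$, then

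$$\|U^\top\xi\|\le CL^{-1/2}\,\sigma\,\sigma_{\min}(U).$$

Condition on $U$, and apply Theorem 3 and Lemma 3 to $U/\sigma_{\min}(U)$. We obtain

$$P(\sqrt N\|W\xi\|\le\Delta L^{-2})\le\rho+o(1).$$

Outside this event, $F(W)$ given $\xi$ is Gaussian with standard deviation $\sqrt w\|W\xi\|\ge cL^{-7}$. This proves (7) in Case 1.

**Case 2: $\Delta<L^{-5}$.** The leading eigenvector gives $W=\pm vv^\top+E$, where $v\in\mathcal C$, $1/2\le\|v\|\le1$ and $\|E\|_F=\Delta$. From $\mathbf 1^\top W\mathbf 1=0$ we get $(v\cdot\mathbf 1)^2\le N\Delta$, and hence $\|W\mathbf 1\|\le2\sqrt{N\Delta}$. Put

$$a=\sqrt w\,\xi\cdot v,\qquad z=\sqrt w\,g\cdot v,\qquad Q=w\sum_jv_j^2\xi_j^2 .$$

Expanding $F_2(vv^\top)+F_3(vv^\top)$ gives

$$F(W)=\pm(a^2+az-Q)+R,\qquad R=F_1(W)+F_2(E)+F_3(E).$$

By (5) and (6), $\mathbb ER^2\le C\Delta\le CL^{-5}$. Thus $|R|\le L^{-2.4}$ with probability $1-o(1)$.

By Theorem 3, at least $(1-\varepsilon)w$ entries of $v$ have absolute value at least $\sigma/2$. The probability that $\xi$ vanishes on all of them is at most

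$$q(\lambda)^{(1-\varepsilon)w}=e^{-\Lambda'}+o(1)\le\rho+o(1).$$

For every other $\xi$ we have $Q\ge cL^{-2}$. Fix such a $\xi$, and note that $z\sim\mathcal N(0,\|v\|^2)$. Suppose that $|a^2+az-Q|\le2L^{-2.4}$. If $|a|\ge L^{-2.2}$, this confines $z$ to an interval of length at most $4L^{-0.2}$. If $|a|<L^{-2.2}$, it forces $|z|\ge cL^{0.2}$. Either event has probability $o(1)$. This completes the proof of (7).

**Sampling $d$ instruments.** Let $F^{(1)},\dots,F^{(d)}$ be independent copies of $F$. The events $\{|F(W)|\le t\}$, for $W\in\mathcal V$ and $t\ge0$, are slabs in a space of dimension at most $N^2$. They form a class of VC dimension $O(N^2)$. By (F3), with probability at least $0.9$, all their frequencies are within $C\eta$ of their probabilities, where $C$ is absolute.

Fix $\rho'\in(\rho,r)$ and take $\eta$ small. Then $N^2\le p$, and (4) and (7) give two conclusions:

- every $W_u$ is annihilated by at least $b$ of the $F^{(i)}$;
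- every unit $W\in\mathcal V_0$ has $|F^{(i)}(W)|\le L^{-8}$ for at most $\rho'd$ indices $i$.

Define $A:\mathcal V\to\mathbb R^d$ by $(AW)_i=F^{(i)}(W)/(2L^3\sqrt d)$. Since $p-\rho'd\ge cd$, the second conclusion implies

$$\|(AW)_S\|\ge cL^{-11}\|W\|_F\qquad(W\in\mathcal V_0,\ |S|\ge p).$$

The norm of the functional $F$ is at most $N(\|\xi\|+\|g\|)^2$. Here $\|\xi\|\le\|\xi\|_1$ is dominated by a Poisson variable of bounded mean, and $\mathbb Ee^{\|g\|}$ is bounded. Hence $\mathbb E\max_i\|F^{(i)}\|^2\le CN^2L^4$. By (F4), (5) and (6),

$$\mathbb E\|A\|^2\le \frac{C(d+N^2L^5)}{L^6d}=o(1).$$

We may therefore also assume that $\|A\|\le1/2$.

**The model.** Apply Lemma 5 to the restriction of $A$ to $\mathcal V_0$, written in an orthonormal basis, with $\zeta=\mu-r$. The resulting $B$ satisfies (R1) and is $(m,cL^{-11})$-strong. For large $d$, we have $cL^{-11}\ge(\log d)^{-12}$.

Let $W_*$ be the element of least norm in $\{W\in\mathcal V:\mathbf 1^\top W\mathbf 1=w\}$. Set

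$$y=AW_*,\qquad\theta_u=(W_*-W_u,\,0).$$

Since $W_*\perp\mathcal V_0$, we have $\|W_*\|_F^2+\|\theta_u\|^2=1$. So $\|y\|\le1$ and $\|\theta_u\|\le1$. The residual $y-B\theta_u=AW_u$ has at least $b$ zeros. By (3), the points $\theta_u$ are pairwise at distance at least one, and there are at least $e^{cN}$ of them. ∎

### A.4 Proof of Theorem 3

We intersect the kernels of three integer matrices. The first spreads out kernel vectors in $\ell_1$, and the second compares $\ell_1$ with $\ell_2$. Both cost little entropy. The third is random and uses almost all of the entropy of the $w$-subsets of $[N]$.

**Constants and matrices.** Put $\beta=\varepsilon/8$. We choose constants in this order: $\delta$ small, $\Lambda$ large, $\gamma$ small, $\nu$ small. Each depends only on $\beta$ and the earlier ones. Finally $N$ is taken large. Set

$$w=\lfloor\nu N\rfloor,\qquad \ell=\log(1/\nu),\qquad s=\lfloor\delta w\rfloor,$$

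$$M=\lfloor(1-6\beta)w\rfloor,\qquad h=\Big\lfloor\frac{2(1-3\beta)w\ell}{\log\Lambda}\Big\rfloor .$$

- Let $H_1$ be the matrix of (F1) with this $s$.
- Let $H_2$ be the matrix of (F2) with $\lceil N/\log^{3/2}N\rceil$ rows. Its kernel vectors satisfy $\|v\|_1\ge\sqrt N\|v\|/\log N$.
- Let $H_3$ be an $h\times N$ matrix with independent $\mathrm{Sk}(\Lambda/w)$ entries.

Let $\mathcal K$ be their common kernel. Let $P_0$ be a uniformly random $w$-subset of $[N]$, independent of $H_3$.

**Step 1: many sets have the same image as $P_0$.** The *syndrome* of a $w$-set $P$ is $(H_1\mathbf 1_P,H_2\mathbf 1_P,H_3\mathbf 1_P)$. Call it *typical* if $\|H_3\mathbf 1_P\|_1\le10h\sqrt\Lambda$. Each entry of $H_3\mathbf 1_{P_0}$ has variance $\Lambda$, so the syndrome of $P_0$ is typical with probability at least $0.9$.

We count typical syndromes one component at a time. For small $\nu$ we have $\log(eN/s)\le2\ell$. So $H_1$ has at most $R=\lceil2C_0\delta w\ell\rceil$ rows, and $\|H_1\mathbf 1_P\|_1\le R/\delta$. By (2), the first component takes at most $(2e(1+1/\delta))^R\le e^{\beta w\ell/2}$ values when $\delta$ is small. The second takes $e^{o(N)}$ values. By (2) again, the third takes at most $(60\sqrt\Lambda)^h\le e^{(1-2\beta)w\ell}$ values when $\Lambda$ is large.

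There are thus at most $e^{(1-\beta)w\ell}$ typical syndromes, whereas $\binom Nw\ge e^{w\ell}$. For any $H_3$, at most a tenth of all $w$-sets have a typical syndrome shared by fewer than $e^{\beta w\ell}/10$ sets. So with probability at least $0.8$,

$$\#\{P:\ |P|=w,\ \mathbf 1_P-\mathbf 1_{P_0}\in\mathcal K\}\ge e^{\beta w\ell}/10. \tag{9}$$

**Step 2: frames have many large rows outside $P_0$.** For $k\in\{1,2\}$, a *frame* is an $N\times k$ matrix $V$ with columns in $\mathcal K$ such that

$$w\|z\|\le\|Vz\|_1\le2w\|z\|\qquad\text{for all }z\in\mathbb R^k.$$

The absolute values of its entries sum to at most $4w$. We prove that with probability $1-o(1)$,

$$\text{every frame has at least } kM \text{ rows outside } P_0 \text{ of norm at least }\gamma\nu. \tag{10}$$

Condition on $P_0$.

*Rounding.* Suppose that a frame $V$ violates (10). Choose a set $S$ of $kM$ indices outside $P_0$ that includes all rows outside $P_0$ of norm at least $\gamma\nu$. Obtain $V'$ by setting the rows outside $S\cup P_0$ to zero and rounding the other entries toward zero to multiples of $\gamma$.

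The matrix $V'$ has at most $3w$ nonzero rows. Rows of $V-V'$ have norm at most $2\gamma$ on $S\cup P_0$ and at most $\gamma\nu$ elsewhere. These norms sum to at most $8\gamma w$.

Take $\gamma\le1/32$. For every unit vector $z$ and every $T$ with $|T|\le s$, (F1) gives

$$\|(V'z)_{T^c}\|_1\ge w/2-8\gamma w\ge w/4.$$

It follows that more than $s$ entries of $V'z$ have absolute value at least $1/12$. Hence $V'$ has at least $\delta w/5$ disjoint $\sigma_0$-bases, where $\sigma_0>0$ depends only on $\delta$. For $k=1$ this is immediate. For $k=2$, use Lemma 4 with $\lfloor s/2\rfloor$ and $\delta/4$ in place of $M$ and $\delta$.

Call an $N\times k$ matrix a *candidate* if it has $\delta w/5$ disjoint $\sigma_0$-bases, has entries in $\gamma\mathbb Z$ with absolute sum at most $4w$, and has at most $kM$ nonzero rows outside $P_0$. Thus $V'$ is a candidate, and the set of candidates does not depend on $H_3$. By (2), their number is at most

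$$\binom N{kM}K_\gamma^{\,w}\le e^{kM(\ell+3)}K_\gamma^{\,w}, \tag{11}$$

where $K_\gamma$ depends only on $\gamma$.

*One candidate.* Choose $x_0>0$ with $\omega(x_0)\le2$, and put $\kappa_0=x_0\sigma_0$. By Lemmas 2 and 3, for a fixed candidate $V'$ each row of $H_3V'$ has norm at most $\kappa_0$ with probability at most $2(5/(\delta\Lambda))^{k/2}$. The rows are independent. When $\Lambda$ is large, the probability that at least $(1-\beta)h$ of them are this small is at most

$$2^h\Big(2\big(5/(\delta\Lambda)\big)^{k/2}\Big)^{(1-\beta)h}\le\Lambda^{-k(1-2\beta)h/2}\le\Lambda\,e^{-k(1-5\beta)w\ell}. \tag{12}$$

The product of (11) and (12) is at most $\Lambda\exp\big(-w(\beta\ell-6-\log K_\gamma)\big)$. This is $o(1)$ when $\nu$ is small. So with probability $1-o(1)$, for every candidate $V'$, more than $\beta h$ rows of $H_3V'$ have norm above $\kappa_0$.

*The rounding error.* The absolute sum of the entries in a given set of $3w$ columns of $H_3$ is dominated by a Poisson variable of mean $3h\Lambda$. It exceeds $9h\Lambda$ with probability at most $e^{-3h\Lambda}\le e^{-7w\ell}$. There are at most $e^{6w\ell}$ such sets. So with probability $1-o(1)$, none has absolute sum above $9h\Lambda$. The whole matrix then has absolute sum at most $9h\Lambda/\nu$.

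If $V'$ comes from a violating frame $V$, then $H_3V'=H_3(V'-V)$. The norms of its rows sum to at most

$$2\gamma\cdot9h\Lambda+\gamma\nu\cdot9h\Lambda/\nu=27\gamma\Lambda h.$$

Take $\gamma\le\beta\kappa_0/(27\Lambda)$. Then at most $\beta h$ rows have norm above $\kappa_0$, which is a contradiction. This proves (10).

**Step 3: the subspace.** Fix an outcome satisfying (9) and (10). Let $\mathcal C$ be the image of $\mathcal K$ under the map that sets the coordinates in $P_0$ to zero. It is rational. By (10) with $k=1$, the map is injective on $\mathcal K$.

If $V$ is a frame with two columns and $z$ is a unit vector, then $Vz$ is a frame with one column. So (10) supplies both counting hypotheses of Lemma 4 for the rows outside $P_0$. Apply that lemma with $\beta$ in place of $\delta$. Every frame then has at least $M-\beta w\ge(1-\varepsilon)w$ disjoint $\sigma_1$-bases outside $P_0$, for a constant $\sigma_1>0$. For one column this is (10) itself.

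Now let $U$ have columns in $\mathcal C$ and $\sigma_{\min}(U)\ge1$. Lift it to a matrix $\tilde U$ with columns in $\mathcal K$. Then $\|\tilde Uz\|\ge\|z\|$, and the choice of $H_2$ gives $\|\tilde Uz\|_1\ge\sqrt N\|z\|/\log N$. By John's ellipsoid theorem, every norm on $\mathbb R^k$ is within a factor $\sqrt k$ of a Euclidean norm. Hence $\tilde U=VD$ for some frame $V$ and $k\times k$ matrix $D$, and

$$\|Dz\|\ge\frac{\|\tilde Uz\|_1}{2w}\ge\frac{\|z\|}{2\sqrt N\log N}.$$

The matrices $U$ and $\tilde U$ agree outside $P_0$. Each $\sigma_1$-basis of $V$ outside $P_0$ is therefore a $\sigma_1/(2\sqrt N\log N)$-basis of $U$. This proves property 2.

Finally, (9) and injectivity give at least $e^{\beta w\ell}/10-1$ distinct nonzero vectors $\mathbf 1_{P\setminus P_0}$ in $\mathcal C$. Each has between $M$ and $w$ ones. Keep those of the most common weight, and rename that weight $w$. This loses a factor of at most $N$ in their number and only weakens the requirement in property 2. Property 1 follows. ∎

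### A.5 Proof of Theorem 4

**Part (a).** On the event (1), the estimated and true residual vectors differ by at most $\eta$ in norm, for every $\theta$ in the unit ball. Hence $\theta^*\in\hat{\mathcal T}$. Moreover, each $\theta\in\hat{\mathcal T}$ has a $b$-set $S_\theta$ with $\|(y-B\theta)_{S_\theta}\|\le2\eta$.

If $|S_\theta\cap S_{\theta'}|\ge m$, then (R2) gives $\kappa\|\theta-\theta'\|\le4\eta$. By Lemma 1, a subset of $\hat{\mathcal T}$ with pairwise distances above $4\eta/\kappa$ has at most $bd/(b^2-dm)$ points. A maximal such subset provides the centers of the cover.

**Part (b).** Take $(B,y)$ from Theorem 2. Let $Z\sim\mathcal N(0,I_d)$, $\epsilon_x\sim\mathcal N(0,I_p)$ and $\epsilon_0\sim\mathcal N(0,1)$ be independent. For each of the separated points $\theta$, consider the model with $\Phi(X)=X$ and

$$X:=B^\top Z+\epsilon_x,\qquad Y:=\theta\cdot X+(y-B\theta)\cdot Z+\epsilon_y,\qquad\epsilon_y:=\epsilon_0-\theta\cdot\epsilon_x .$$

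Its causal effect is $\theta$. All candidates are independent of $\epsilon_y$, and at least $b$ of them have no direct effect on $Y$. In every one of these models $Y=y\cdot Z+\epsilon_0$, so they all have the same observable law.

The output of any procedure therefore has the same law in all of them. A union of $J$ balls of radius below $1/2$ contains at most $J$ of the separated points. Averaged over the models, the coverage probability is at most $Je^{-c\sqrt d}$. ∎
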